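# Approximation algorithms for directed tree covers that leave a graph of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a class $\mathcal C$ of undirected graphs. Given an arbitrary digraph with $n$ vertices and nonnegative arc costs, we seek a cheapest rooted directed tree whose removal leaves an underlying graph in $\mathcal C$. The class of edgeless graphs gives the directed tree cover problem. We classify the approximability of this problem for every minor-closed class that excludes a planar graph. It is polynomially solvable if $\mathcal C$ is finite. If $\mathcal C$ is infinite and excludes a forest, we give an $O(\log n)$-approximation, which is optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. In the remaining case we give an $O(\log^2 n)$-approximation, and the exponent 2 is optimal unless NP has quasi-polynomial Las Vegas algorithms. The algorithms are deterministic and solve no linear program. Their constants and polynomial running times depend on $\mathcal C$.

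## 1 Introduction

Consider a digraph $G=(V,A)$ with $n$ vertices and rational arc costs $c\ge 0$. Write $\hat G$ for its underlying simple undirected graph. For a fixed class $\mathcal C$ of graphs, a *$\mathcal C$-cover* of $G$ is a subgraph $T$ with two properties:

1. $T$ is a *directed tree*, that is, a tree whose arcs point away from a root;
2. $\hat G-V(T)$ belongs to $\mathcal C$.

The problem DTCP($\mathcal C$) asks for a $\mathcal C$-cover of minimum cost. The class restricts only what is left after removing $T$; the input digraph is arbitrary. Two cases are familiar.

- For edgeless graphs, $V(T)$ must be a vertex cover. This is the directed tree cover problem (DTCP).
- For forests, $T$ must meet every cycle of $\hat G$. With unit costs and both orientations of every edge, this is connected feedback vertex set [20].

Undirected tree covers were introduced by Arkin, Halldórsson and Hassin [2]. Their constant ratio was improved to 3 by Könemann et al. [18] and to 2 by Fujito [14]. Nguyen [21] observed that DTCP contains weighted set cover, and proposed a primal-dual algorithm with stated ratio $\max\{2,\ln D^+\}$, where $D^+$ is the maximum outdegree. Hibi and Fujito [16] gave a greedy $O(\log n)$-approximation for DTCP.

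The obstacle in such problems is directed Steiner tree (DST). With $k$ terminals, DST has a polynomial-time $O(k^\varepsilon)$-approximation [7], and we know of no polynomial-time polylogarithmic one. DTCP is easier because the vertices outside a vertex cover are independent. DST has a logarithmic ratio when its Steiner vertices are independent [12, 16], and also when they induce no long directed path [16]. It is natural to ask how complicated the uncovered part may become before this advantage disappears.

Without the connectivity requirement, deletion to a minor-closed class that excludes a planar graph has a constant-factor approximation. This is due to Fomin et al. [10] for unit weights and to Włodarczyk [28] for general weights. To our knowledge, no polylogarithmic ratio was known for DTCP($\mathcal C$) even when $\mathcal C$ is the class of forests. We prove the following.

**Theorem 1.** *Let $\mathcal C$ be a fixed hereditary class definable in monadic second-order logic (MSO). Then DTCP($\mathcal C$) has a deterministic polynomial-time approximation algorithm with ratio*

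- *$O(\log n)$ if $\mathcal C$ has bounded pathwidth;*
- *$O(\log^2 n)$ if $\mathcal C$ has bounded treewidth.*

*The hidden constants and the exponent of the running time depend on $\mathcal C$.*

Under standard assumptions, this identifies exactly the proper minor-closed classes for which the logarithmic ratio of DTCP survives.

**Theorem 2.** *Let $\mathcal C$ be a fixed minor-closed class other than the class of all graphs.*

1. *If $\mathcal C$ is finite, DTCP($\mathcal C$) is solvable in polynomial time.*
2. *If $\mathcal C$ is infinite and excludes a forest, DTCP($\mathcal C$) has an $O(\log n)$-approximation. It has no $o(\log n)$-approximation unless $\mathrm P=\mathrm{NP}$.*
3. *If $\mathcal C$ contains all forests, DTCP($\mathcal C$) has no $O(\log^{2-\varepsilon}n)$-approximation for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. If $\mathcal C$ also excludes a planar graph, it has an $O(\log^2 n)$-approximation.*

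The proof also gives a result on DST itself. Arcs incident with terminals are unrestricted in it.

**Theorem 3.** *Fix $w\ge1$. DST with $k\ge2$ terminals has a deterministic polynomial-time $O(w^2\log k)$-approximation if the Steiner vertices induce an underlying graph of pathwidth at most $w$. It has an $O(\log n\log k)$-approximation if that graph has treewidth at most $w$.*

Our algorithm repeatedly guesses a set of vertices that the tree should visit. It completes the guess to a set whose removal leaves a graph in $\mathcal C$, and then tries to connect the guess to the root. If either step is too expensive, the failure shows how to correct the guess.

Several ingredients come from earlier work.

- The principle that every solution affects a constant fraction of suitably chosen pieces appears in [10, 28].
- Hierarchies of well-linked sets, and the splitting argument of Lemma 5, are from Korhonen [19].
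- Greedy augmentation from many roots follows [16, 12].
- Lemma 2 is a Lagrangian form of recursive greedy [7, 8]; see also [17].
- Lemma 3 uses shortest paths as separators, as in [1, 13].
- Lemma 4 unfolds a dynamic program, as Chalermsook et al. [6] did for group Steiner tree.
- The guesses are corrected by the perceptron rule [23].

Section 2 introduces the rooted problem and proves the lower bounds. Section 3 describes directed trees in graphs of small width by formulas. Section 4 presents the algorithm. Section 5 applies its scheme to a question of [21] on tour covers.

We use the following conventions. Classes are closed under isomorphism and contain the graph with no vertices. A class is *hereditary* if it is closed under vertex deletion. MSO formulas may quantify over vertex sets and edge sets. For a vector $\xi$ on $V$, let $\xi(X)=\sum_{v\in X}\xi_v$. We assume that $G$ has no loops or parallel arcs. We rely on two standard facts.

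**Fact 1** [3, 4]. *Fix $w$ and an MSO formula with free set variables. In polynomial time one can test whether a graph has treewidth at most $w$. If it does, one can find a satisfying assignment that minimizes a given linear weight function, or report that none exists. The graph may be directed and may carry a fixed number of labels.*

**Fact 2** [4, 5]. *Fix $w$. For a graph of pathwidth at most $w$, a path decomposition of width at most $w$ can be found in polynomial time. For a graph of treewidth at most $w$, so can a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$.*

## 2 Minimum $r$-rooted $\mathcal C$-cover problem

Let $\mathcal C$ satisfy either hypothesis of Theorem 1, and scale the costs to integers. We try every vertex $r$ as the root.

Since $\mathcal C$ is hereditary, a cover rooted at $r$ exists exactly when deleting all vertices reachable from $r$ leaves a graph in $\mathcal C$. Fact 1 lets us test this. The same test on the arcs of cost zero finds a cover of cost zero if there is one. We may therefore assume $1\le\mathrm{OPT}\le c(A)$.

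We also try every budget $B\in\{1,2,4,\dots\}$ with $B\le 2c(A)$. For fixed $r$ and $B$, a *cheap cover* is a $\mathcal C$-cover rooted at $r$ of cost at most $B$. For some pair with $B<2\,\mathrm{OPT}$, a cheap cover exists.

### 2.1 Directed Steiner tree as a special case

A DST instance has a root $r$ and a nonempty terminal set $\Gamma\subseteq V\setminus\{r\}$. One seeks a cheapest directed tree rooted at $r$ that contains $\Gamma$. Its *Steiner graph* is $\hat G-(\Gamma\cup\{r\})$.

**Lemma 1.** *Let $\mathcal C$ be hereditary and not the class of all graphs. DST with Steiner graph in $\mathcal C$ reduces to DTCP($\mathcal C$). The reduction preserves costs and increases the number of vertices by a constant factor.*

*Proof.* Fix a graph $J\notin\mathcal C$ and delete the arcs entering $r$. For each $v\in\Gamma\cup\{r\}$, add an arbitrarily oriented copy $J_v$ of $J$, with arcs from $v$ to all its vertices. All new arcs cost zero.

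A Steiner tree extends at no cost to all the copies. What remains is an induced subgraph of the Steiner graph, so the result is a $\mathcal C$-cover.

Conversely, a $\mathcal C$-cover meets every copy. There are at least two copies and no arc leaves a copy, so its root lies outside them. Hence it contains $\Gamma\cup\{r\}$, and its root is $r$. Removing the copies gives a Steiner tree of the same cost. ∎

**Corollary 1.** *The lower bounds in Theorem 2 hold.*

*Proof.* An infinite minor-closed class contains all edgeless graphs. Set cover is DST with an edgeless Steiner graph: join $r$ to each set at the cost of that set, and each set to its elements at cost zero. For some $a>0$, set cover instances of size $N$ are NP-hard to approximate within $a\ln N$ [24]. This gives the bound in part 2.

Group Steiner tree on a rooted tree is DST whose Steiner graph is a forest: orient the tree away from the root, and add a terminal for each group, with arcs of cost zero from its members. Halperin and Krauthgamer [15] proved that this problem has no $\log^{2-\varepsilon}N$-approximation for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. This gives the bound in part 3. ∎

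## 3 AND/OR formulation for directed trees in a graph of small width

A *formula* is a rooted tree whose internal nodes are marked AND or OR and whose leaves carry subgraphs of $G$, possibly empty. Its *depth* is the largest number of AND nodes on a path from the root to a leaf. A *selection* is a set of leaves, defined recursively:

- a leaf selects itself;
- an OR node uses a selection of one child;
- an AND node uses one selection of each child.

The cost $c(\mathcal S)$ of a selection is the sum of the costs of its leaves.

**Lemma 2.** *Suppose each leaf of a formula of depth at most $d$ is labelled with a subset of a set $R$. Let $f(\mathcal S)$ be the size of the union of the labels in $\mathcal S$. Given $\rho>0$, one can find in polynomial time a selection $\mathcal S$ such that*
$$(d+1)\rho f(\mathcal S)-c(\mathcal S)\ \ge\ \rho f(\mathcal S')-c(\mathcal S')\qquad\text{for every selection }\mathcal S'.\tag{1}$$

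*Proof.* For $C\subseteq R$, let $f_C$ count only elements outside $C$. We obtain (1) for $f_C$ by a recursion that visits each node once. At a leaf there is nothing to do.

At an OR node, call every child with the same $d$ and $C$. Keep the answer that maximizes the left side of (1).

At an AND node, call the children in order with parameter $d-1$. Child $i$ receives the set $C_i$ consisting of $C$ and the labels in the earlier answers. Let $\mathcal S$ be the union of the answers, and let $\mathcal S'_i$ be the part of $\mathcal S'$ below child $i$. Adding the children's inequalities gives
$$d\rho f_C(\mathcal S)-c(\mathcal S)\ge\rho\sum_i f_{C_i}(\mathcal S'_i)-c(\mathcal S').$$
An element counted by $f_C(\mathcal S')$ but not by $f_C(\mathcal S)$ lies outside every $C_i$. The sum is therefore at least $f_C(\mathcal S')-f_C(\mathcal S)$, which gives (1). ∎

Let $S\subseteq V$ and $u\notin S$. A *$u$-tree* is a directed tree rooted at $u$ whose other vertices lie in $S$. An *$(h,\sigma)$-formula for $(u,S)$* is a formula of depth at most $h$ with these properties:

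- **(F1)** The union of the leaves of any selection contains $u$, and all its vertices are reachable from $u$ within it.
- **(F2)** For every $u$-tree $T$, some selection of cost at most $\sigma c(T)$ contains all vertices of $T$.

**Lemma 3.** *For fixed $w$, if $\hat G[S]$ has pathwidth at most $w$, a $(2w+4,\,2w+2)$-formula for $(u,S)$ can be built in polynomial time.*

*Proof.* A path decomposition assigns an interval $I_v$ to each $v\in S$ so that adjacent vertices have intersecting intervals. The *load* of $Z\subseteq S$ is the largest number of its intervals with a common point. The load of $S$ is at most $w+1$.

For $a\in Z\subseteq S$ we define $\Phi(Z,a)$ by induction on the load. For an arc $(x,b)$ with $b\in Z$, abbreviate
$$\Psi(Z,x,b)=\mathrm{OR}\bigl(\emptyset,\ \mathrm{AND}((x,b),\Phi(Z,b))\bigr).$$
The formula $\Phi(Z,a)$ is an OR over all pairs $p,q$ of vertices reachable from $a$ in $G[Z]$, where $p=q$ is allowed. For such a pair, let $P$ be the union of a shortest $a$–$p$ path and a shortest $a$–$q$ path in $G[Z]$. Put
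$$I=\bigcup_{v\in V(P)}I_v,\qquad Z'=\{v\in Z\setminus V(P): I_v\subseteq I\}.$$
Since $P$ is connected, $I$ is an interval. Every point of $I$ lies in the interval of a vertex of $P$, so $Z'$ has smaller load than $Z$. The child for $p,q$ is the AND of the leaf $P$ and of $\Psi(Z',x,b)$ for all arcs $(x,b)$ from $V(P)$ to $Z'$.

Suppose $Z$ has load at most $j$. By induction, $\Phi(Z,a)$ has depth at most $2j$ and size $n^{O(j)}$, and all vertices of a selection are reachable from $a$ within it.

We claim that the vertices of any directed tree $T\subseteq G[Z]$ rooted at $a$ lie in a selection of cost at most $2j\,c(T)$. Choose $p\in V(T)$ whose interval starts first and $q\in V(T)$ whose interval ends last. Then $c(P)\le2c(T)$ and $V(T)\setminus V(P)\subseteq Z'$. Each component of $T-V(P)$ is a directed tree $T_b$ whose root $b$ has its parent $x_b$ in $V(P)$. Induction gives a selection of cost at most
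$$2c(T)+\sum_b\bigl(c(x_b,b)+2(j-1)c(T_b)\bigr)\le 2j\,c(T),$$
where the sum is empty if $j=1$. This proves the claim.

The required formula is the AND of the leaf $\{u\}$ and of $\Psi(S,u,b)$ for all arcs $(u,b)$ with $b\in S$. ∎

**Lemma 4.** *For fixed $w$, if $\hat G[S]$ has treewidth at most $w$, an $(O(\log n),1)$-formula for $(u,S)$ can be built in polynomial time.*

*Proof.* Take the decomposition of Fact 2 and add $u$ to every bag $Z_z$. Assign each arc of $G[S\cup\{u\}]$ to one node whose bag contains both its ends.

A *state* at $z$ is a pair $(L,N)$. Here $L$ is a linearly ordered subset of $Z_z$ starting with $u$, and $N\subseteq L\setminus\{u\}$. The vertices of $N$ must receive an entering arc at $z$ or below. A *choice* for this state consists of a set $F_z$ of arcs assigned to $z$ and a state $(L_i,N_i)$ at each child $z_i$, such that:

- every arc of $F_z$ has both ends in $L$ and goes forward in $L$;
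- $L$ and $L_i$ induce the same ordered subset of $Z_z\cap Z_{z_i}$;
- $L_i\setminus Z_z\subseteq N_i$;
- each vertex of $N$ is the head of an arc of $F_z$ or belongs to some $N_i$.

Working upwards, discard states with no choice and choices that use a discarded state. The formula of a state is the OR, over its choices, of the AND of the leaf $(L,F_z)$ and the formulas of the child states. At the root, take the OR over the remaining states with $N=L\setminus\{u\}$. Each OR has a bounded number of children and the decomposition has depth $O(\log n)$, so the size is polynomial.

For (F2), order a $u$-tree $T$ with parents before children. At each node $z$, use the restriction of this order to $Z_z$ and the arcs of $T$ assigned to $z$. Let $N$ contain the vertices of $L$ whose entering arc is assigned to $z$ or a descendant. These are valid choices, and they give a selection of cost $c(T)$.

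For (F1), fix a selection. A selected vertex belongs to the list $L$ of every bag containing it. If it is not $u$, it belongs to $N$ at the highest such bag. Following the last condition downwards yields a selected arc entering it.

It remains to exclude directed cycles. Write $a\prec b$ if $a$ precedes $b$ in some selected list. The bags containing both $a$ and $b$ form a subtree, so they agree on the order of this pair. Thus $\prec$ has no cycle of length two. The graph of comparable pairs has a tree decomposition whose bags are cliques. Hence it is chordal, and each of its triangles lies in a bag. A shortest cycle of $\prec$ has no chord, so it would be a triangle inside one linearly ordered list, which is impossible. Following entering arcs backwards therefore always leads to $u$. ∎

## 4 Approximating the minimum $r$-rooted $\mathcal C$-cover

Let $\eta\ge0$ bound the treewidth of the graphs in $\mathcal C$. We use the following constants, which we have not tried to optimize:
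$$t=8(\eta+1),\quad K=3^t+1,\quad M=2K3^t,\quad \delta=\frac1{10Kt},\quad \gamma=\frac{\delta}{4t},\quad \beta=\frac\gamma2 .$$

### 4.1 Preliminary observations and algorithm overview

#### Preliminary observations

Let $H$ be an undirected graph. For $Y\subseteq E(H)$, let $V(Y)$ be the set of ends of its edges. Define
$$\partial Y=V(Y)\cap V(E(H)\setminus Y),\qquad \operatorname{int}Y=V(Y)\setminus\partial Y,\qquad \lambda(Y)=|\partial Y|.$$
Disjoint edge sets have disjoint interiors. The function $\lambda$ is symmetric and submodular, so
$$\lambda(Y)+\lambda(Z)\ge\lambda(Y\cup Z)+\lambda(Y\cap Z),\qquad \lambda(Y)+\lambda(Z)\ge\lambda(Y\setminus Z)+\lambda(Z\setminus Y).\tag{2}$$

A *split* of $Y$ is a partition into $Y_1,Y_2$ with $\lambda(Y_1),\lambda(Y_2)<\lambda(Y)$. A set without a split is *well-linked*. The *weight* of $Y$ is $3^{\lambda(Y)}$.

A *block* is a nonempty well-linked set $Y$ with $\lambda(Y)\le t$ that is either a single edge or is stored with a partition into at least two blocks, its *children*, of total weight at most $M$. Every single edge is a block.

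**Lemma 5.** *Let $Y$ be a union of disjoint blocks of total weight at most $M$, with $\lambda(Y)\le t$. In polynomial time one can partition $Y$ into blocks of total weight at most $3^{\lambda(Y)}$. The inequality is strict if $Y$ is not well-linked.*

*Proof.* If $Y$ is empty, use the empty partition. If it is nonempty and well-linked, it is a block.

Otherwise take a split $Y_1,Y_2$, and let $Z$ be one of the given blocks. Since $Z$ is well-linked, we may assume $\lambda(Z\cap Y_1)\ge\lambda(Z)$. As $Z\setminus Y_2=Z\cap Y_1$, (2) gives
$$\lambda(Y_1\cup Z)\le\lambda(Y_1),\qquad\lambda(Y_2\setminus Z)\le\lambda(Y_2).$$
So moving all of $Z$ to the first side preserves the split. Repeating this gives a split that divides none of the given blocks. There are at most $M$ such blocks, so we can find this split by enumeration. Recursing on its two sides gives total weight at most $2\cdot3^{\lambda(Y)-1}$. ∎

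A set $X\subseteq\operatorname{int}Y$ *breaks* $Y$ if there are sets $P,Q$ with $P\cup Q=V(Y)\setminus X$ such that no edge of $Y$ joins $P\setminus Q$ to $Q\setminus P$, and
$$|P\cap Q|<\min\{|P\cap\partial Y|,\ |Q\cap\partial Y|\}.$$

**Lemma 6.** *Let $Y$ be a block of $H$, let $X\subseteq V(H)$, and put $H'=H-X$. In polynomial time one can partition $Y'=Y\cap E(H')$ into blocks of $H'$ of total weight at most $3^{\lambda_H(Y)}$. The inequality is strict if $X\cap\operatorname{int}Y$ breaks $Y$.*

*Proof.* If $Y$ has children, apply the lemma to them. This partitions $Y'$ into blocks of $H'$ of total weight at most $M$. If $Y$ is a single edge, such a partition is immediate. Since $\lambda_{H'}(Y')\le\lambda_H(Y)$, Lemma 5 gives the first assertion.

Now let $P,Q$ show that $Y$ is broken. Let $Y_1$ consist of the edges of $Y'$ with both ends in $P$. All edges of $Y_2=Y'\setminus Y_1$ have both ends in $Q$. A boundary vertex of $Y_1$ in $H'$ lies in $P\cap Q$ or in $\partial_HY\setminus Q$. Hence
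$$\lambda_{H'}(Y_1)\le|P\cap Q|+\lambda_H(Y)-|Q\cap\partial_HY|<\lambda_H(Y).$$
Likewise $\lambda_{H'}(Y_2)<\lambda_H(Y)$. So either $\lambda_{H'}(Y')<\lambda_H(Y)$, or $Y'$ has a split in $H'$. In both cases Lemma 5 gives strict inequality. ∎

**Lemma 7.** *A union of at most $2K$ disjoint blocks forms a graph of treewidth less than $M$.*

*Proof.* By induction, each block $Y$ has a tree decomposition with bags of size at most $M$ whose root bag contains $\partial Y$. For a single edge, use its two ends. Otherwise, join the decompositions of the children under a new bag, the union of their boundaries. The same construction joins at most $2K$ blocks under a bag of size at most $2Kt\le M$. ∎

A partition of $E(H)$ into blocks is *reduced* if the union of any $j$ of its blocks, with $K\le j\le2K$, has more than $t$ boundary vertices. A vertex set $X$ *hits* a block $Y$ if $X$ meets $\partial Y$ or $X\cap\operatorname{int}Y$ breaks $Y$.

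**Lemma 8.** *Consider a reduced partition with $m\ge2K$ blocks. If $H-X$ has treewidth at most $\eta$, then $X$ hits at least $\delta m$ blocks.*

*Proof.* Let $b$ be the number of hit blocks and $\mathcal U$ the family of the other blocks. Take a rooted binary tree decomposition of $H-X$ with bags $Z_z$ of size at most $\eta+1$. Each edge $e$ of the decomposition has two *sides*, the unions of the bags in the two components obtained by deleting $e$.

*Placing the blocks.* Fix $Y\in\mathcal U$. Orient each edge of the decomposition towards a side containing at least as many vertices of $\partial Y$ as the other side. Place $Y$ at a sink $z_Y$.

For any edge $e$, let $Q$ be the side of $z_Y$ and $P$ the other side. Then $|P\cap\partial Y|\le|Q\cap\partial Y|$. Indeed, this holds for edges at $z_Y$, and moving away from $z_Y$ shrinks $P$ and enlarges $Q$. Since $Y$ is not hit, the definition of breaking, applied to $P\cap V(Y)$ and $Q\cap V(Y)$, gives $|P\cap\partial Y|\le|P\cap Q\cap V(Y)|$. Subtracting $|P\cap Q\cap\partial Y|$ yields
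$$|\partial Y\setminus Q|\le|P\cap Q\cap\operatorname{int}Y|.\tag{3}$$

Let $N_e$ be the union of the sets $\partial Y\setminus Q$ over all $Y\in\mathcal U$, each taken with its own side $Q$. The interiors are disjoint, so (3) gives $|N_e|\le\eta+1$. Put
$$W_z=Z_z\cup\bigcup_{e\ni z}N_e .$$
Then $|W_z|\le4(\eta+1)=t/2$, and two properties hold.

(a) If $z_Y=z$, then $\partial Y\subseteq W_z$. A vertex of $\partial Y\setminus Z_z$ occurs only in bags beyond one edge $e$ at $z$, and so belongs to $N_e$.

(b) If an edge $e$ at $z$ separates $z_Y$ from $z_{Y'}$, then $\partial Y\cap\partial Y'\subseteq W_z$. A common boundary vertex either lies on both sides of $e$, and thus in $Z_z$, or belongs to $N_e$.

*Forming clusters.* Process the decomposition upwards. At $z$, start with the singletons $\{Y\}$ placed at $z$ and the nonempty families received from its children. Unite these two at a time, and pass the result upwards. Call all the families that occur *clusters*. They form a binary hierarchy on $\mathcal U$. By (a) and (b), a cluster formed at $z$ shares only vertices of $W_z$ with the rest of $\mathcal U$.

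*Counting.* Repeatedly choose a minimal cluster containing at least $K$ unused blocks. Make these blocks a *group* and mark them used. By minimality, a group has at most $2K$ blocks. Fewer than $K$ blocks remain unused at the end. So if $g$ groups are formed,
$$m-b\le2Kg+K.$$

The chosen clusters form a forest under inclusion, in which at least $g/2$ have at most one child. The group of such a cluster is a cluster or the difference of two nested clusters. It therefore shares at most $t$ vertices with the rest of $\mathcal U$.

The partition is reduced, so each such group has a further boundary vertex. That vertex belongs to no block of $\mathcal U$ outside the group, so it lies on the boundary of a hit block. Different groups give different vertices. Thus $g/2\le tb$, and
$$m\le b+4Ktb+K\le5Ktb+m/2 .$$
This gives $b\ge\delta m$. ∎

#### Algorithm overview

For fixed $r$ and $B$, the algorithm keeps a vector $y\in\mathbb Q^V$. Each iteration starts from the guess
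$$D_0=\{r\}\cup\{v:y_v\ge\gamma\}$$
and has up to three phases.

- **Phase I** extends $D_0$ to a set $D$ with $\hat G-D\in\mathcal C$, buying arcs that reach $D$ from $D_0$. If it fails, it finds weights outside $D_0$ of which every cheap cover collects a constant amount.
- **Phase II** connects $D_0$ to $r$. If it fails, it finds a subset of $D_0$ that every cheap cover mostly avoids.
- **Phase III** runs after a failure and corrects $y$.

### 4.2 Initialization

Before the first iteration, set $y=0$. At the start of every iteration, discard earlier purchases and set $D=D_0$ and $F=\emptyset$. Throughout Phase I, $H$ denotes the current graph $\hat G-D$, and $\mathcal B$ is a partition of $E(H)$ into blocks. Initially $\mathcal B$ consists of single edges.

### 4.3 Phase I

An *extension* of $D$ is a set $X\subseteq V\setminus D$ together with one entering arc for each vertex of $X$, such that these arcs make $X$ reachable from $D$. Its cost is the cost of these arcs. *Buying* it adds $X$ to $D$ and the arcs to $F$.

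Phase I repeats the following steps.

1. While the union of some $j$ blocks of $\mathcal B$, with $K\le j\le2K$, has at most $t$ boundary vertices, repartition that union by Lemma 5. Then put $m=|\mathcal B|$.
2. If $m<2K$, find a cheapest extension $X$ with $H-X\in\mathcal C$. If it exists and costs at most $B$, buy it and **succeed**. Otherwise **fail** with $\xi=0$.
3. For each $Y\in\mathcal B$, find a cheapest extension $X_Y\subseteq\operatorname{int}Y$ that breaks $Y$. Assign it infinite cost if there is none.
4. Put $q=\lceil\delta m/2\rceil$. If the $q$ cheapest of these extensions cost at most $B$ in total, buy them and update every block by Lemma 6. Otherwise **fail** with
$$\xi_v=\frac{|\{Y\in\mathcal B:v\in\partial Y\}|}{tm}\qquad(v\in V).$$

**Lemma 9.** *Phase I takes polynomial time.*

- *If it succeeds, then $\hat G-D\in\mathcal C$, every vertex of $D$ is reachable from $D_0$ in $F$, and $c(F)=O(B\log n)$.*
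- *If it fails, then $\xi\ge0$, $\xi(V)\le1$ and $\xi(D_0)=0$. Moreover, $\xi(V(T))\ge2\gamma$ for every cheap cover $T$.*

*Proof.* Let $\Omega$ be the total weight of $\mathcal B$. Initially $\Omega\le9n^2$. Step 1 replaces blocks of total weight between $K$ and $M$ by blocks of total weight at most $3^t<K$, so each replacement decreases $\Omega$.

By Lemma 6, a purchase in Step 4 decreases $\Omega$ by at least
$$q\ge\frac{\delta m}{2}\ge\frac{\delta\,\Omega}{2\cdot3^t}.$$
Hence there are $O(\log n)$ purchases, each costing at most $B$. This proves the assertions on success.

Step 1 is performed by enumerating at most $2K$ blocks at a time. By Lemma 7, Steps 2 and 3 take place in graphs of bounded treewidth. Arcs leaving $D$ can be represented by giving each vertex the weight of its cheapest entering arc from $D$, and labelling the vertices that have none. Reachability and membership in $\mathcal C$ are MSO-definable. So is breaking, since all the cardinalities in its definition are at most $t$. Thus Fact 1 applies.

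Suppose that Phase I fails, and let $T$ be a cheap cover. The set $X=V(T)\setminus D$, with its entering arcs in $T$, is an extension of cost at most $B$. By heredity, $H-X\in\mathcal C$. So the failure occurred in Step 4, and Lemma 8 shows that $X$ hits at least $\delta m$ blocks.

Consider a hit block $Y$ with $X\cap\partial Y=\emptyset$. The parent in $T$ of a vertex of $X\cap\operatorname{int}Y$ lies in $D$ or in $X\cap\operatorname{int}Y$. Hence $X\cap\operatorname{int}Y$ is an extension that breaks $Y$. For different blocks these extensions use disjoint arcs of $T$. Since Step 4 failed, there are at most $q-1<\delta m/2$ such blocks.

Therefore $X$ meets the boundaries of at least $\delta m/2$ blocks, and $\xi(V(T))\ge\delta/(2t)=2\gamma$. The other properties of $\xi$ follow from its definition. ∎

### 4.4 Phase II

We now have $\hat G-D\in\mathcal C$. For every $u\in D$, use Lemma 3 or Lemma 4 to build an $(h,\sigma)$-formula $\Phi_u$ for $(u,V\setminus D)$. Let $\Phi$ be the AND of all the $\Phi_u$. Its depth is at most $h+1$.

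The set $D$ stays fixed in this phase. We maintain a set $R\subseteq D_0\setminus\{r\}$ such that all of $D$ is reachable from $R\cup\{r\}$ in $F$. Start with $R=D_0\setminus\{r\}$. The phase **succeeds** when $R$ is empty. Until then it repeats these steps.

1. For each $u\in D$, choose $\pi(u)\in R\cup\{r\}$ from which $u$ is reachable in $F$, with $\pi(u)=u$ for $u\in R\cup\{r\}$. Put
$$\rho=\frac{(\sigma+1)B}{\beta|R|}.$$
2. Label each leaf of $\Phi_u$ with those $v\in R\setminus\{\pi(u)\}$ that can be reached in $G$ from a vertex of the leaf by a path of cost at most $\rho$.
3. Apply Lemma 2 to $\Phi$ with $d=h+1$, obtaining $\mathcal S$. If $f(\mathcal S)=0$, **fail** and return $R$.
4. Add the arcs of $\mathcal S$ to $F$. For each $v$ in the union of its labels, choose a selected leaf labelled with $v$, say in $\Phi_u$. Add a path of cost at most $\rho$ from that leaf to $v$, and let $v$ *point to* $\pi(u)$.
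5. Remove from $R$ all vertices with a pointer, except one from each cycle of pointers.

**Lemma 10.** *For any value of $\beta\in(0,1)$, Phase II takes polynomial time.*

- *If it succeeds, all of $D$ is reachable from $r$ in $F$, and the added arcs cost at most $2(h+3)(\sigma+1)\beta^{-1}(1+\ln|D_0|)\,B$.*
- *If it fails, then $|R\cap V(T)|\le\beta|R|$ for every directed tree $T$ rooted at $r$ with $c(T)\le B$.*

*Proof.* By (F1), after Step 4 each vertex with a pointer is reachable in $F$ from the vertex it points to. Step 5 therefore preserves the invariant. Pointer cycles are disjoint and have length at least two, so the number $j$ of removed vertices is at least $f(\mathcal S)/2>0$. In particular, there are at most $n$ rounds.

Applying (F2) to one-vertex trees gives a selection of cost zero. Thus (1) implies $c(\mathcal S)\le(h+2)\rho f(\mathcal S)$. The round costs at most
$$(h+3)\rho f(\mathcal S)\le\frac{2(h+3)(\sigma+1)B}{\beta}\cdot\frac{j}{|R|}.$$
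The fractions $j/|R|$ over all rounds sum to at most $1+\ln|D_0|$. This proves the first assertion.

If the phase fails, (1) gives
$$\rho f(\mathcal S')\le c(\mathcal S')\qquad\text{for every selection }\mathcal S'.\tag{4}$$
Fix $T$ as in the statement. For $x\in V(T)$, let $a(x)$ be its nearest ancestor in $D$, where $x$ counts as its own ancestor. For $u\in D\cap V(T)$, the vertices with $a(x)=u$ induce a $u$-tree $T_u$ in $T$. For other $u\in D$, let $T_u=\{u\}$. These trees are disjoint. By (F2), there is a selection $\mathcal S'$ of cost at most $\sigma B$ whose part in each $\Phi_u$ contains $V(T_u)$.

Take $v\in R\cap V(T)$. Walk up $T$ from $v$ to the first vertex $x$ with $\pi(a(x))\ne v$. It exists because $\pi(r)=r$. Let $L_v$ be the path from $x$ to $v$ in $T$. The head $z$ of every arc of $L_v$ satisfies $\pi(a(z))=v$, so the paths $L_v$ are arc-disjoint. At most $B/\rho$ of them cost more than $\rho$.

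If $c(L_v)\le\rho$, then $v$ labels a leaf of $\mathcal S'$ in $\Phi_{a(x)}$ that contains $x$. With (4), we obtain
$$|R\cap V(T)|\le\frac B\rho+f(\mathcal S')\le\frac{(\sigma+1)B}{\rho}=\beta|R|.\qquad∎$$

### 4.5 Phase III

If both phases succeed, output a directed tree in $F$ rooted at $r$ that contains $D$. It is a $\mathcal C$-cover because $\mathcal C$ is hereditary.

Otherwise define a vector $s$, writing $\mathbf 1_X$ for the indicator vector of a set $X$:
$$s=\begin{cases}\xi&\text{if Phase I failed},\\ -\mathbf 1_R/|R|&\text{if Phase II failed}.\end{cases}$$
Replace $y$ by $y+\beta s$ and begin a new iteration. After more than $n/\beta^2$ failures, abandon the pair $(r,B)$.

**Lemma 11.** *If a cheap cover exists, the pair $(r,B)$ is not abandoned.*

*Proof.* Let $\chi$ be the indicator vector of the vertices of a cheap cover. We claim that every failure gives $s\cdot(\chi-y)\ge\beta$.

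If Phase I fails, then $\xi\cdot\chi\ge2\gamma$ by Lemma 9. Also $\xi\cdot y\le\gamma$, since $y_v<\gamma$ outside $D_0$. If Phase II fails, the average of $y$ over $R$ is at least $\gamma=2\beta$, while the average of $\chi$ is at most $\beta$ by Lemma 10. The claim holds in both cases.

Since $\|s\|_2\le\|s\|_1\le1$,
$$\|\chi-y-\beta s\|_2^2\le\|\chi-y\|_2^2-2\beta^2+\beta^2 .$$
Initially $\|\chi-y\|_2^2\le n$, so there are at most $n/\beta^2$ failures. ∎

### 4.6 Performance guarantee

*Proof of Theorem 1.* Return the cheapest cover found over all pairs $(r,B)$. There are polynomially many pairs and $O(n)$ iterations for each. The coordinates of $y$ are sums of $O(n)$ rationals with $O(\log n)$ bits each, so the total running time is polynomial.

Some pair with $B<2\,\mathrm{OPT}$ has a cheap cover. By Lemmas 9–11, it produces a cover of cost $O(h\sigma\log n)\,\mathrm{OPT}$. For bounded pathwidth, Lemma 3 gives $h\sigma=O(1)$. For bounded treewidth, Lemma 4 gives $h\sigma=O(\log n)$. ∎

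*Proof of Theorem 2.* If $\mathcal C$ is finite, a cover omits a bounded number of vertices. Enumerate the omitted set and the root, and compute a minimum spanning arborescence on the remaining vertices [9].

For the other upper bounds we use three theorems of Robertson and Seymour [25]. A minor-closed class has finitely many minimal excluded minors, so it is MSO-definable. It has bounded pathwidth if it excludes a forest. It has bounded treewidth if it excludes a planar graph. Theorem 1 now applies, and Corollary 1 supplies the lower bounds. ∎

*Proof of Theorem 3.* Handle a zero optimum and guess $B$ as in Section 2. Run Phase II with $D=D_0=\Gamma\cup\{r\}$, $F=\emptyset$ and $\beta=1/2$. If $B\ge\mathrm{OPT}$, it cannot fail, because an optimal tree contains all of $R$. Lemmas 3, 4 and 10 give the ratios. ∎

Theorem 1 also gives a dichotomy for classes defined by forbidden subgraphs. Call a graph a *tripod forest* if each component is a path or a subdivision of $K_{1,3}$.

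**Corollary 2.** *Let $\mathcal H$ be a fixed finite nonempty family of nonempty graphs, and let $\mathcal C$ consist of the graphs with no subgraph in $\mathcal H$. If $\mathcal H$ contains a tripod forest, DTCP($\mathcal C$) has an $O(\log n)$-approximation. Otherwise, general DST has a cost-preserving polynomial-time reduction to DTCP($\mathcal C$).*

*Proof.* A graph that contains a tripod forest as a minor also contains it as a subgraph. In the first case, $\mathcal C$ therefore has bounded pathwidth, and Theorem 1 applies.

In the second case, let $\ell$ be the largest number of vertices of a graph in $\mathcal H$. Given a DST instance, replace each Steiner vertex by a directed path of cost zero. Attach its entering arcs first and its leaving arcs afterwards, one to each vertex of the path. Then subdivide every arc between Steiner vertices $\ell$ times, preserving its total cost.

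Every subgraph of the new Steiner graph with at most $\ell$ vertices is a tripod forest. So the Steiner graph lies in $\mathcal C$, and Lemma 1 applies. ∎

## 5 Final remarks

Nguyen [21] asked for a combinatorial approximation algorithm for *directed tour cover*, in which the vertices of a closed walk must form a vertex cover. His $2\log_2n$-approximation [22] uses linear programming, as does the constant-factor algorithm for the related asymmetric traveling salesman problem [26]. The scheme of Section 4 gives a logarithmic ratio without it.

**Proposition 1.** *Directed tour cover has a polynomial-time $32(1+\ln n)$-approximation whose only optimization subroutines are shortest paths and minimum mean cycles.*

*Proof.* A solution of cost zero exists exactly when a strong component of the arcs of cost zero is a vertex cover. Otherwise, guess a vertex $r$ of an optimal tour $W$ and a budget $B\in[c(W),2c(W))$. Use $\gamma=1/4$ and $\beta=1/8$.

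Phase I checks whether $D_0$ is a vertex cover. If it misses an edge $uv$, the phase returns $\xi=\frac12\mathbf 1_{\{u,v\}}$, which satisfies $\xi(V(W))\ge2\gamma$.

Phase II uses the cycle-shrinking method of [11], in the form given in [27, Exercise 1.3]. Start with $R=D_0\setminus\{r\}$. While $R\ne\emptyset$, find a minimum mean cycle on $R\cup\{r\}$ under shortest-path distances. If its mean is at most $B/(\beta|R|)$, buy the corresponding closed walk. Keep one vertex of the cycle, choosing $r$ if it is present, and remove the others from $R$. A cycle on $j\ge2$ vertices removes $j-1\ge j/2$ of them, so the total cost is at most $16(1+\ln n)B$. When $R$ is empty, the purchased walks combine into a closed walk through $D_0$.

If no such cycle exists, the phase fails. Shortcutting $W$ to $R\cup\{r\}$ then shows that $|R\cap V(W)|\le\beta|R|$. These are the two failure guarantees used in Lemma 11, so its proof applies unchanged. ∎

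The main question left open concerns proper minor-closed classes that contain all planar graphs. The lower bound of Theorem 2 applies to them, but our upper bounds do not. Does DTCP($\mathcal C$) have a polynomial-time polylogarithmic approximation when $\mathcal C$ is the class of planar graphs?
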